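# The Square-Root Cost of Ready Times in the Dynamic and Discrete Network Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the evacuation of $n$ indivisible groups along a path with uniform capacity and one facility, which amounts to bin packing with ready times. Arrival times include travel that no plan can avoid, so we ask how accurately the time spent in queues can be minimized. For every fixed $\epsilon>0$, we show that it is NP-hard to approximate the mean arrival time or the evacuation time within an additive $n^{1/2-\epsilon}$, and the mean or maximum delay within a factor $n^{1/2-\epsilon}$. The exponent is optimal. A randomized algorithm attains additive error $O(\sqrt{n\log n})$ for arbitrary weights, and hence the same factor for delays. A deterministic algorithm attains additive error $O(\sqrt n)$ for the evacuation time, and the additive gap of the configuration LP for this objective is $\Theta(\sqrt n)$. Without ready times that gap is $O(\log n)$.

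## 1 Introduction

Dynamic flows [1] are a standard model for evacuation planning. The two usual goals are to minimize the last arrival time (minmax) and the sum of the arrival times (minsum). Manna, Roy and Suppakitpaisarn [2] study the minsum problem for weighted groups that cannot be split, which they call MS-DWSF, and prove that it is APX-hard. On a path with uniform capacity and one facility, they reduce it to minsum bin packing with *ready times*. They give a PTAS for unit weights, with the number of nodes and the ready times treated as constants. Their companion paper [3] gives a 2-approximation on such paths with weights. Without ready times, the weighted problem has a PTAS [4]. The minmax version appears in batch scheduling, where 2-approximations are known [5].

These guarantees say little about queues. When arrival times are of order $n$, even a $(1+\epsilon)$-approximation may keep the average group waiting for about $\epsilon n$ steps on an instance where almost no waiting is necessary.

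Ordinary bin packing suggests that far more should be possible. Karmarkar and Karp [6] round its configuration LP with additive error $O(\log^2 n)$, and Hoberg and Rothvoss [7] with error $O(\log n)$. Lower bounds are recent and grow slowly. Every constant additive error is NP-hard [8], as is error $o(\log^* n)$ [9], and the LP gap is $\Omega(\sqrt{\log n/\log\log n})$ [10]. We therefore ask whether polylogarithmic accuracy survives the introduction of ready times, and if not, how much unnecessary waiting an efficient algorithm must cause. To our knowledge, this question has not been studied.

The closest upper bounds that we know concern train delivery, where items have both a size and a position. For that problem, Eisenbrand, Kakimura, Rothvoß and Sanità [11] bound the additive LP gap by $O(\sqrt n\log^{3/2}n)$, and Rothvoß [12] achieves error $O(\mathrm{OPT}^{3/5})$. A threshold of $n^{1/2}$ is also known for nonpreemptive total flow time on one machine [13]. There the hardness comes from jobs of very different lengths, whereas every bin here takes one time step.

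### 1.1 Our Contributions

We show that ready times raise the attainable error from logarithmic to about $\sqrt n$. All results concern paths with uniform capacity $C$ and one facility. In the table, $+$ marks an additive error, $\times$ a ratio, and $\dagger$ a randomized algorithm with expected polynomial running time.

| Objective | Algorithm | NP-hard | LP gap |
|---|---|---|---|
| Mean arrival time, any weights | $+O(\sqrt{n\log n})^\dagger$ | $+n^{1/2-\epsilon}$ | $+\Omega(\sqrt n)$ |
| Mean arrival time, unit weights, sizes at least $\sigma C$ for fixed $0<\sigma\le\frac14$ | $+O(\sqrt n)$ | $+n^{1/2-\epsilon}$ | $+\Theta(\sqrt n)$ |
| Evacuation time | $+O(\sqrt n)$ | $+n^{1/2-\epsilon}$ | $+\Theta(\sqrt n)$ |
| Evacuation time, $k+1$ nodes | $+O(k\log n)^\dagger$ | $+\Omega(k)$ | $+\Omega(k)$ |
| Mean delay or maximum delay | $\times O(\sqrt{n\log n})^\dagger$ | $\times n^{1/2-\epsilon}$ | $\times\Omega(\sqrt n)$ |

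Spare capacity removes the dependence on $n$. If one additional bin may be sent every $h\ge2$ steps, our randomized algorithm exceeds the original optimal mean arrival time by only $O(h\log h)$. Relative to the LP, error $\Omega(h)$ is unavoidable.

Section 2 proves the lower bounds. We create $N$ differently coloured copies of a hard packing instance, so that a feasible bin mixing colours wastes an $\Omega(1/N)$ fraction of its capacity. We then release all the colours repeatedly. While the queue holds only a small fraction of the colours, each repetition wastes a constant fraction of a bin, and unused capacity cannot be recovered later. A queue of length $\Omega(N)$ therefore forms after $N^2$ copies. Section 3 gives the algorithms.

### 1.2 Problem Definitions

Consider a path whose edges have capacity $C$ and positive integer lengths, with the facility at one end. An interior facility gives two independent instances of this kind. Group $i\in\{1,\dots,n\}$ has a positive integer size $s_i\le C$ and a positive integer weight $w_i$. It starts at distance $\tau_i\ge1$ from the facility, and we call $\tau_i$ its *ready time*. Let $W=\sum_iw_i$.

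A *packing* assigns an integer arrival time $\alpha(i)\ge\tau_i$ to each group, so that each *bin* $\{i:\alpha(i)=t\}$ has total size at most $C$. As observed in [2], packings describe evacuation plans exactly. Groups that arrive together cross the last edge together, so every plan gives a packing. Conversely, let group $i$ leave at time $\alpha(i)-\tau_i$ and never stop. Then groups that enter an edge together belong to the same bin.

We consider four objectives:

- The *mean arrival time* is $A(\alpha)=\frac1W\sum_iw_i\alpha(i)$. This is the MS-DWSF objective divided by $W$.
- The *evacuation time* is $T(\alpha)=\max_i\alpha(i)$.
- The *delay* of group $i$ is $\alpha(i)-\tau_i+1$, its waiting time plus the step in which it is served. In scheduling this is called flow time. The remaining two objectives are the weighted *mean delay* and the *maximum delay*.

The mean delay differs from $A(\alpha)$ by a quantity that does not depend on $\alpha$. An *$h$-augmented packing* may use two bins at each time divisible by $h$.

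**The configuration LP.** A *pattern* is a vector $p\in\mathbb Z_{\ge0}^n$ with $\sum_is_ip_i\le C$. For a demand vector $y\in\mathbb R_{\ge0}^n$, let

$$\operatorname{lin}(y)=\min\Big\{\sum_px_p:\ \sum_px_p\,p\ge y,\ x\ge0\Big\}.$$

We identify a set of groups with its indicator vector. A *fractional packing* is a finite sequence of vectors $y_t=(y_{it})_i\ge0$ such that

$$y_{it}=0\ \text{ for }t<\tau_i,\qquad \sum_ty_{it}=1,\qquad \operatorname{lin}(y_t)\le1 .$$

Its mean arrival time is $\frac1W\sum_{i,t}w_it\,y_{it}$, and its mean delay is defined in the same way. Its evacuation time and maximum delay are maxima over the pairs $(i,t)$ with $y_{it}>0$. Every packing is a fractional packing. The *LP gap* is the worst difference, or ratio, between the two optima over instances with at most $n$ groups.

## 2 Hardness

We reduce from Numerical 3-Dimensional Matching (N3DM), which is strongly NP-complete [14]. The input is an integer $B\ge1$ and three lists $(a_j),(b_j),(c_j)$, each containing $q$ integers from $[0,B]$. The $3q$ numbers have sum $qB$. A solution divides them into $q$ triples of sum $B$, each with one number from each list.

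Given such an input and an integer $N\ge1$, we construct two evacuation instances.

1. Put $U=4N^2B$, $M=40N^3B$ and $C=25M+B$.
2. For each *colour* $m\in\{1,\dots,N\}$, put $\varphi(m)=mU+m^2B$.
3. A *batch* of colour $m$ consists of $3q$ groups of weight $1$. For each $j$, it has one group of each of the sizes
$$7M+\varphi(m)+a_j,\qquad 8M+\varphi(m)+b_j,\qquad 10M-2\varphi(m)+c_j .$$
We call these three forms the *kinds* of groups.
4. Create $2N$ *rounds*, each containing one batch of every colour. Put $L=qN$ and $H=2NL$. The number of groups is $n=3H=6qN^2$.
5. The *own bins* of the batch of colour $m$ in round $r$ are the $q$ consecutive bins starting at $(r-1)L+(m-1)q+1$.
6. In the *fine instance*, each batch is ready at the time of its first own bin. In the *coarse instance*, all of round $r$ is ready at time $(r-1)L+1$.

Every packing of the fine instance is also a packing of the coarse instance. The coarse instance needs a path with only $2N+1$ nodes.

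Each batch has total size $qC$. Since $B\le\varphi(m)\le5N^3B$, each size is within $M/4$ of its leading term $7M$, $8M$ or $10M$. Hence all sizes lie strictly between $C/4$ and $C/2$, and a bin holds at most three groups.

A bin is *pure* if it contains one group of each kind and all three have the same colour. The quadratic term in $\varphi$ excludes three distinct colours in arithmetic progression, a use of strict convexity that goes back to Behrend [15].

**Lemma 2.1.** *Every feasible bin that is not pure has unused space at least $C/(501N)$.*

*Proof.* Since $C\le1001N^3B$, it suffices to show that the unused space is at least $U/2=2N^2B$.

The only way to write $25$ as a sum of at most three numbers from $\{7,8,10\}$ is $7+8+10$. Suppose that the bin does not contain one group of each kind. Its leading terms then sum to at most $24M$ or to at least $26M$. In the first case, the unused space is at least $M/4\ge U/2$. In the second case, the total size is at least $25M+M/4>C$, which is impossible.

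Now suppose that the bin contains the three kinds, with colours $m_1,m_2,m_3$ and underlying numbers $a,b,c$. Its total size minus $C$ equals

$$(m_1+m_2-2m_3)\,U+(m_1^2+m_2^2-2m_3^2)\,B+(a+b+c-B).\tag{1}$$

The last two terms together have absolute value at most $(2N^2-2)B+2B=U/2$. There are three cases.

- If $m_1+m_2>2m_3$, then (1) is positive and the bin is infeasible.
- If $m_1+m_2<2m_3$, then the unused space is at least $U/2$.
- If $m_1+m_2=2m_3$ and the colours are not all equal, then the middle term is $2(m_1-m_3)^2B\ge2B$. So (1) is at least $B$, and the bin is infeasible. ∎

The next lemma allows a few additional bins, so that it also covers augmented packings. Let $\gamma=1/15000$.

**Lemma 2.2.** *Suppose that the N3DM input has no solution. Then every packing $\alpha$ of either instance satisfies*

$$A(\alpha)\ge\frac{H+1}2+\gamma N\qquad\text{and}\qquad T(\alpha)\ge H+\gamma N .$$

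*The first bound still holds if additional bins are allowed, provided that at most $X\le N/50000$ of them have times in $[1,H]$.*

*Proof.* It suffices to consider the coarse instance. For $0\le r\le N$, let $Q_r$ be the set of groups from rounds $1,\dots,r$ that arrive after time $rL$. Let $Z_r$ be the total unused space in all bins with times at most $rL$, including empty and additional bins. The sequence $Z_r$ is nondecreasing.

Only the first $r$ rounds are ready by time $rL$, and their total size is $rLC$. Therefore

$$Z_r-XC\ \le\ \sum_{i\in Q_r}s_i\ \le\ Z_r.\tag{2}$$

We claim that $Z_N\ge NC/3006$. We may assume that $Z_N<NC/16$. Since all sizes exceed $C/4$, inequality (2) then gives $|Q_r|<N/4$ for every $r\le N$.

Fix $1\le r\le N$, and let $S$ be the set of groups that arrive at times $(r-1)L+1,\dots,rL$. This set is obtained from round $r$ by adding $Q_{r-1}$ and removing $Q_r$. More than $N/2$ colours occur in neither $Q_{r-1}$ nor $Q_r$. For each such colour, its groups in $S$ form exactly one batch.

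If this batch lay entirely in pure bins, then (1) would give a division of the $3q$ numbers into $q$ triples with $a+b+c\le B$. Their total is $qB$, so they would form a solution. Thus each of these colours has a group of $S$ in a bin that is not pure, and there are more than $N/6$ such bins. By Lemma 2.1,

$$Z_r-Z_{r-1}\ge\frac N6\cdot\frac C{501N}=\frac C{3006}.$$

Summing over $r$ proves the claim.

All sizes are below $C/2$, so the claim and (2) give $|Q_N|\ge N/1503-2X$. Exactly $3H/2-|Q_N|$ groups have arrived by time $NL=H/2$. Hence, for $H/2\le t\le H$, the number of groups that have arrived by time $t$ is at most

$$3t-|Q_N|+3X\ \le\ 3t-\frac N{1503}+5X\ \le\ 3t-\frac N{2000}.\tag{3}$$

For $t<H/2$, this number is at most $3t+3X$. Consequently,

$$\sum_i\alpha(i)=\sum_{t\ge0}|\{i:\alpha(i)>t\}|\ \ge\ \sum_{t=0}^{H-1}(n-3t)+\frac H2\Big(\frac N{2000}-3X\Big).$$

Dividing by $n=3H$ gives

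$$A(\alpha)\ge\frac{H+1}2+\frac16\Big(\frac N{2000}-3X\Big)\ge\frac{H+1}2+\gamma N.$$

Finally, (3) shows that at least $N/2000$ groups arrive after time $H$. Without additional bins, they need at least $N/6000\ge\gamma N$ further steps. ∎

**Theorem 2.3.** *For every fixed $\epsilon>0$ and every fixed even $k\ge2$, the following tasks are NP-hard, even with unit weights and all sizes in $(C/4,C/2)$:*

1. *approximating the mean arrival time, or the evacuation time, within an additive $n^{1/2-\epsilon}$;*
2. *approximating the mean delay, or the maximum delay, within a factor $n^{1/2-\epsilon}$;*
3. *approximating the mean arrival time, or the evacuation time, with additive error less than $k/30000$ on paths with $k+1$ nodes.*

*Proof.* If the N3DM input has a solution, pack each batch into its own bins according to that solution. In both instances this gives $A=(H+1)/2$ and $T=H$. In the fine instance, every delay is at most $q$.

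If there is no solution, Lemma 2.2 shows that $A$ and $T$ exceed these values by at least $\gamma N$ in every packing. The mean delay increases by the same amount as $A$. So the mean and maximum delays are both at least $\gamma N$.

For the first two statements, use the fine instance and assume $\epsilon<1/2$. Choose $N$, polynomial in $q$, such that $\gamma N^{2\epsilon}>q\sqrt{6q}$. Then

$$q\,n^{1/2-\epsilon}\le q\sqrt{6q}\,N^{1-2\epsilon}<\gamma N,$$

so each of the stated approximations distinguishes the two cases. For the third statement, use the coarse instance with $N=k/2$. ∎

The same construction gives unconditional lower bounds for the LP.

**Theorem 2.4.** *Even with unit weights and all sizes in $(C/4,C/2)$, the following hold.*

1. *The additive LP gap is $\Omega(\sqrt n)$ for the mean arrival time and for the evacuation time. On paths with $k+1$ nodes, both gaps are $\Omega(k)$.*
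2. *The multiplicative LP gap is $\Omega(\sqrt n)$ for the mean delay and for the maximum delay.*
3. *For every sufficiently large $h$, there is an instance in which the mean arrival time of every $h$-augmented packing exceeds the unaugmented fractional optimum by $\Omega(h)$.*

*Proof.* Take $q=6$, $B=26$ and

$$a=(0,1,10,12,20,23),\qquad b=(20,21,12,14,0,3),\qquad c=(0,2,3,4,5,6).$$

These numbers sum to $156=qB$. A triple of sum $26$ needs $a+b\in\{20,21,22,23,24,26\}$. Exactly twelve pairs qualify:

| Pairs $(a,b)$ | Values of $a+b$ |
|---|---|
| $\{0,1\}\times\{20,21\}$ | $20,21,21,22$ |
| $\{10,12\}\times\{12,14\}$ | $22,24,24,26$ |
| $\{20,23\}\times\{0,3\}$ | $20,23,23,26$ |

A solution must match $\{0,1\}$ with $\{20,21\}$, so it uses the value $a+b=21$ either twice or not at all. But $c=5$ occurs exactly once. Hence there is no solution, and Lemma 2.2 applies.

On the other hand, each of the eighteen list entries lies in exactly two of the twelve triples. Spread every batch evenly over its six own bins. In each of these bins, take the twelve corresponding pure patterns with coefficient $1/12$. This is a fractional packing with $A=(H+1)/2$ and $T=H$. In the fine instance, its maximum delay is $6$.

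The first two statements follow because $n=36N^2$ and the coarse instance has $2N+1$ nodes. For the third, take $N=\lfloor h/600000\rfloor$. At most $H/h=12N^2/h\le N/50000$ additional bins then have times in $[1,H]$. ∎

## 3 Approximation Algorithms

Both algorithms divide a fractional packing into blocks of consecutive times and treat each block as an ordinary bin packing instance. Coarsening one of two orders in this way is also the idea behind the train delivery bound in [11]. The first algorithm forms the blocks once. The second forms new blocks after each stage of rounding, which removes the logarithmic loss.

We use the following published results.

- **Hoberg–Rothvoss [7].** A set $I$ of items can be packed into $\operatorname{lin}(I)+O(\log(2+\operatorname{lin}(I)))$ bins in expected polynomial time.
- **Karmarkar–Karp [6].** A set $I$ can be packed into $\operatorname{lin}(I)+O(\log^2(2+\operatorname{lin}(I)))$ bins in deterministic polynomial time. Moreover, let $y$ be an integral demand vector with $d$ nonzero entries. In deterministic time polynomial in the input length and $\sum_iy_i$, one can find $x\ge0$ with at most $d$ nonzero entries such that $\sum_px_pp\ge y$ and $\sum_px_p\le\operatorname{lin}(y)+1$.

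### 3.1 Properties of Fractional Packings

The function $\operatorname{lin}$ is monotone, subadditive and positively homogeneous. It satisfies

$$\frac1C\sum_is_iy_i\le\operatorname{lin}(y)\le\sum_iy_i .$$

It also does not increase when demand is moved from a group $i$ to a group $i'$ with $s_{i'}\le s_i$. Indeed, one can replace the copies of $i$ by copies of $i'$ in a suitable fraction of every pattern.

An instance is *compact* if $\tau_j\le j$ for all $j$ when the groups are sorted by ready time.

**Lemma 3.1.** *In a compact instance, every packing, $h$-augmented packing or fractional packing can be changed into one of the same type that uses only times $1,\dots,n$. The change only moves groups, or fractions of groups, to earlier times.*

*Proof.* Process $t=1,\dots,n$ in order. If $\sum_iy_{it}<1$, move ready groups from later times to time $t$ until this sum is $1$ or nothing can be moved. This preserves feasibility, since $\operatorname{lin}(y_t)\le\sum_iy_{it}$. In an integral packing, it means moving one whole group into an empty bin.

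Afterwards, let $u-1$ be the last time in $[1,n]$ whose sum is less than $1$, and put $u=1$ if there is none. Only groups with $\tau_i\ge u$ appear at time $u$ or later. There are at most $n-u+1$ such groups, and the times $u,\dots,n$ already hold a total of at least $n-u+1$. So nothing remains after time $n$. ∎

This lemma reduces our task to compact instances. Sort the groups by ready time. Start a part with the first group, whose ready time is $a$, say. Add groups as long as the $j$-th group of the part has ready time at most $a+j-1$, and then start a new part.

Each part is compact after a shift of time, and the intervals $[a,a+|\text{part}|-1]$ are disjoint. We can therefore solve the parts separately, apply Lemma 3.1 to the outputs, and combine them. Every fractional packing of the whole instance restricts to each part, so additive guarantees for all four objectives carry over. From now on the instance is compact, $n\ge2$, and $\lambda=1+1/n$.

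**Lemma 3.2.** *Let deadlines $\delta_i\le n$ be given. Let $\mathrm{LP}$ be the least value of $\sum w_it\,y_{it}$ over fractional packings with $y_{it}=0$ for $t>\delta_i$, and let $\mathrm{LP}=\infty$ if there are none. In polynomial time, we can either certify that $\mathrm{LP}=\infty$ or find $y\ge0$, supported on $\tau_i\le t\le\delta_i$, with*

$$\sum_ty_{it}=1,\qquad\operatorname{lin}(y_t)\le\lambda,\qquad\sum_{i,t}w_it\,y_{it}\le\mathrm{LP}+1.$$

*Proof.* We use approximate separation, as in [6]. Let $P(\lambda)$ be the program that minimizes $\sum w_it\,y_{it}$ over $x,y\ge0$, with $y$ supported as required, subject to

$$\sum_ty_{it}=1,\qquad\sum_pp_ix_{tp}\ge y_{it},\qquad\sum_px_{tp}\le\lambda .$$

The value of $P(1)$ is $\mathrm{LP}$. The dual of $P(\lambda)$ maximizes $\sum_iu_i-\lambda\sum_tv_t$ subject to $z,v\ge0$ and

$$u_i\le w_it+z_{it}\quad(\tau_i\le t\le\delta_i),\qquad\sum_ip_iz_{it}\le v_t\quad\text{for all }t,p .$$

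For an integer $R$, run the ellipsoid method [16] on these constraints together with the requirement that the dual objective be at least $R$. Test the pattern constraints with a $\lambda$-approximation for unbounded knapsack [17]. There are two outcomes.

- A point passes all the tests. Then $(u,z,\lambda v)$ is feasible for the dual of $P(1)$ and has value at least $R$, so $\mathrm{LP}\ge R$.
- Polynomially many constraints prove infeasibility. The dual restricted to these patterns is feasible at zero and has optimum less than $R$. So $P(\lambda)$ restricted to the same patterns has a solution of cost less than $R$, which we can compute.

The first outcome occurs for $R=0$. If it occurs for $R=nW+1$, then $\mathrm{LP}=\infty$. Otherwise, binary search finds an $R$ with the first outcome such that $R+1$ has the second. The resulting solution costs less than $R+1\le\mathrm{LP}+1$. ∎

We choose the deadlines according to the objective:

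- For the mean arrival time and the mean delay, take $\delta_i=n$.
- For the evacuation time, take $\delta_i=T_0$.
- For the maximum delay, take $\delta_i=\min\{n,\tau_i+F_0-1\}$.

Here $T_0$ and $F_0$ are the least values in $\{1,\dots,n\}$ for which Lemma 3.2 returns a vector $y$. They are at most the corresponding fractional optima.

The next lemma applies the slot construction of Shmoys and Tardos [18] to the function $\operatorname{lin}$.

**Lemma 3.3.** *Let $y_1,y_2,\dots$ be finitely many nonnegative vectors whose sum is the indicator vector of a set $I$, and let costs $c_{ij}$ be given. In polynomial time, we can partition $I$ into sets $I_j$ such that*

1. *$y_{ij}>0$ for every $i\in I_j$;*
2. *$\sum_j\sum_{i\in I_j}c_{ij}\le\sum_{i,j}c_{ij}y_{ij}$;*
3. *$\operatorname{lin}(I_j)\le\operatorname{lin}(y_j)+1$ for every $j$.*

*Proof.* For each $j$, list the entries of $y_j$ by nonincreasing group size. Cut this list into consecutive *slots* of total demand $1$, splitting entries where necessary. The last slot may have less demand.

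This defines a fractional matching between groups and slots that covers every group. By integrality of the bipartite matching polytope, we can find an integral matching in its support that covers every group and has no larger cost. Let $I_j$ consist of the groups matched to slots of $y_j$. The first two properties follow.

The group matched to slot $e+1$ is no larger than any group in slot $e$, and slot $e$ has total demand $1$. Thus, apart from the group matched to the first slot, $I_j$ arises from $y_j$ by moving demand to groups that are no larger and discarding the rest. This proves the third property. ∎

### 3.2 Rounding in Blocks

**Theorem 3.4.** *For arbitrary sizes and weights, each of the following can be computed in expected polynomial time. All errors are additive and measured from the unaugmented fractional optimum.*

1. *A packing with error $O(\sqrt{n\log n})$ for any chosen one of the four objectives.*
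2. *For $h\ge2$, an $h$-augmented packing with error $O(h\log h)$ for any chosen one of the four objectives.*
3. *On a path with $k+1$ nodes, a packing with error $O(k\log n)$ for the evacuation time.*

*Proof.* Take $y$ from Lemma 3.2. For an integer $K\ge2$, let block $j$ consist of the times $(j-1)K+1,\dots,jK$. At most $\min\{K,n\}$ vectors $y_t$ in a block are nonzero, so their sum has $\operatorname{lin}$ at most $K+1$.

Apply Lemma 3.3 to these sums with costs $c_{ij}=w_ijK$. Write $j(i)$ for the block that receives group $i$. Then $\operatorname{lin}(I_j)\le K+2$, and

$$\tau_i\le j(i)K\le\delta_i+K,\qquad\sum_iw_i\,j(i)K\le\mathrm{LP}+1+KW.\tag{4}$$

By [7], we can pack each $I_j$ into at most $K+g$ bins, for an integer $g=O(\log K)$.

*Statement 1.* Send the bins of $I_j$ at the times

$$K+(j-1)(K+g)+1,\ \dots,\ K+j(K+g).$$

These intervals are disjoint, and the $j$-th starts after time $jK$. By (4), all ready times are respected. Moreover,

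$$\alpha(i)\le j(i)K+K+g\lceil n/K\rceil .$$

By (4), the error is at most $2K+g\lceil n/K\rceil+1$. Take $K=\lceil\sqrt{n\log_2n}\,\rceil$.

*Statement 2.* Take $K=h\lceil c\log_2h\rceil$, where the constant $c$ is large enough that $K/h\ge g$. Every block now offers $K+K/h\ge K+g$ bins. Send $I_j$ during block $j+1$. By (4), the error is at most $2K+1$.

*Statement 3.* Let $t_1<t_2<\cdots$ be the distinct ready times, of which there are at most $k$. Use the blocks $[t_j,t_{j+1})$ instead, with the last one ending at $T_0$. Lemma 3.3 gives sets $I_j$ whose groups are ready at time $t_j$. The value $\operatorname{lin}(I_j)$ exceeds the length of block $j$ by at most $2$. So the number of bins needed for $I_j$ exceeds that length by at most $g=O(\log n)$. Start sending $I_j$ at time $t_j+(j-1)g$. All groups then arrive by time $T_0+kg$. ∎

**Corollary 3.4.1.** *The weighted mean delay and the maximum delay can each be approximated within a factor $O(\sqrt{n\log n})$ in expected polynomial time, and within a factor $O(\sqrt n\log n)$ in deterministic polynomial time.*

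*Proof.* Every delay is at least $1$, so additive error $E$ gives ratio at most $1+E$. For the deterministic bound, use [6] in place of [7]. Then $g=O(\log^2K)$, and we take $K=\lceil\sqrt n\log_2n\rceil$. ∎

### 3.3 Rounding in Stages

We now interleave the formation of blocks with the iterative rounding of [6], using linear grouping [19]. Each stage halves our bound on the fractional part of the solution. Later stages can therefore use fewer blocks, and the losses form a convergent series.

**State.** The algorithm maintains finished bins and fractional *pieces*. Each has an integer *label*, which is a time at which all of its groups are ready. A piece also has a vector $y\ge0$ and a *mass* $m\ge\operatorname{lin}(y)$. The vectors of the pieces sum to the indicator vector of the unpacked groups.

The *load* of an interval of times is the number of finished bins with labels in it, plus the total mass of the pieces with labels in it. The *cost* of the state is the sum of the labels of all groups, where a group spread over several pieces is counted fractionally.

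Initially there are no finished bins. We take $y$ from Lemma 3.2 and, for each $t\le\max_i\delta_i$, create a piece with label $t$, vector $y_t$ and mass $\lambda$.

Let $\mu_r=2n/2^r$. At the start of stage $r$, the total mass will be at most $\mu_r$, which is true for $r=0$. While $\mu_r\ge1$, stage $r$ sets $K_r=\lceil\sqrt{\mu_r}\,\rceil$ and performs the following three steps.

**Partition.** Sort the pieces by label. Cut the list into consecutive blocks of mass $K_r$, splitting pieces proportionally where necessary. The last block may have less mass, and there are at most $K_r$ blocks. Let block $j$ have mass $m_j$, first label $f_j$ and last label $\ell_j$. Apply Lemma 3.3 to the sums of the vectors in the blocks, with costs $c_{ij}=f_j$. This gives sets $I_j$ with $\operatorname{lin}(I_j)\le m_j+1$. Every bin and piece created from $I_j$ receives the label $\ell_j$.

**Rounded-up instance.** Divide $I_j$ into classes $0,\dots,r$. For $e<r$, class $e$ contains the sizes in $(C/2^{e+1},C/2^e]$. Class $r$ contains all sizes at most $C/2^r$.

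Sort each class $e$ by nonincreasing size and cut it into *runs* of $5\cdot2^e$ groups, of which the last may be shorter. Pack the first run into at most five finished bins. In every other run, replace each group by a copy of the largest group of that run. Let $J_j$ be the resulting demand vector, and let $d_j$ be its number of nonzero entries.

**Packing.** By [6], find $x$ covering $J_j$ with $\sum_px_p\le\operatorname{lin}(J_j)+1$ and at most $d_j$ nonzero entries. Open $\lfloor x_p\rfloor$ finished bins for each pattern $p$. Fill their places with groups from the corresponding runs, as long as such groups remain. The remaining groups of $I_j$, if any, form one new piece of mass $\sum_p(x_p-\lfloor x_p\rfloor)$.

**Lemma 3.5.** *Stage $r$ produces a valid state with total mass at most $\mu_r/2$. It increases the load of each interval by at most $(5r+8)K_r$. If all sizes are at least $\sigma C$, it increases the cost by at most $n(K_r+1)/\sigma$.*

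*Proof.* All groups of $I_j$ are ready at time $\ell_j$, by the first property in Lemma 3.3. The fractional parts of $x$ cover the remaining groups even at their rounded sizes. So the new state is valid.

*Mass.* The new total mass is at most $\sum_jd_j$. A class $e$ with $n'$ groups has at most $n'/(5\cdot2^e)$ runs besides its first. Thus $5\sum_jd_j$ is at most the sum of $2^{-e}$ over the groups unpacked at the start of the stage, where $e$ is the class of the group.

For $e<r$, we have $2^{-e}<2s_i/C$. The unpacked groups have total size at most $C\mu_r$, so these classes contribute at most $2\mu_r$. Class $r$ contributes at most $n/2^r=\mu_r/2$. Hence

$$\sum_jd_j\le\frac{2\mu_r+\mu_r/2}5=\frac{\mu_r}2 .$$

*Load.* First move the whole mass of each block to its last label. Mass can enter an interval $[t,t']$ only from a block with $f_j<t\le\ell_j$. There is at most one such block, so this increases the load by at most $K_r$.

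Each rounded run can be matched into the preceding full run, whose groups are no smaller. Therefore $\operatorname{lin}(J_j)\le\operatorname{lin}(I_j)\le m_j+1$. The mass $m_j$ at label $\ell_j$ is thus replaced by bins and mass totalling at most $5(r+1)+m_j+2$. Over at most $K_r$ blocks, this adds at most $(5r+7)K_r$ to any load.

*Cost.* By Lemma 3.3, the sum $\sum_j|I_j|f_j$ is at most the cost of the old pieces. So the cost increases by at most $\sum_j|I_j|(\ell_j-f_j)$. We have $\sigma|I_j|\le\operatorname{lin}(I_j)\le K_r+1$. Since the blocks are consecutive, we also have $\sum_j(\ell_j-f_j)\le n$. ∎

**Theorem 3.6.** *In deterministic polynomial time, we can compute a packing whose evacuation time exceeds the fractional optimum by $O(\sqrt n)$. For unit weights and sizes at least $\sigma C$, we can also compute a packing whose mean arrival time exceeds the fractional optimum by $O(\sqrt n/\sigma)$.*

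*Proof.* Run the stages until $\mu_r<1$. The unpacked groups then have total size less than $C$. If any remain, put them in one bin with the largest label of the remaining pieces. This adds at most $1$ to any load, and at most $n/\sigma$ to the cost when the sizes are at least $\sigma C$. There are $O(\log n)$ stages. After each of them the vectors are integral and the masses are computed afresh, so the running time is polynomial.

Initially, the load of $[t,t']$ is at most $(t'-t+1)+1$. Since $K_r\le2\sqrt{2n/2^r}$, Lemma 3.5 shows that at most $t'-t+1+E$ final bins have labels in $[t,t']$, where

$$E=2+\sum_{r\ge0}2(5r+8)\sqrt{2n/2^r}=O(\sqrt n).$$

Send the bins in order of their labels, each at the earliest free time that is not before its label. Suppose that a bin with label $t'$ is sent at time $v$. Let $u$ be the start of the maximal interval of occupied times that contains $v$. The $v-u+1$ bins sent during $[u,v]$ have labels in $[u,t']$, so $v\le t'+E$. Thus every bin arrives at most $E$ steps after its label.

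For the evacuation time, all labels are at most $T_0$, and so $T(\alpha)\le T_0+E$.

For the mean arrival time with unit weights, the initial cost is at most $\mathrm{LP}+1$. By Lemma 3.5, the final cost is at most

$$\mathrm{LP}+1+\frac n\sigma\Big(1+\sum_{r:\,\mu_r\ge1}(K_r+1)\Big)=\mathrm{LP}+O(n^{3/2}/\sigma).$$

Dividing by $n$ and adding $E$ proves the second statement. ∎

Together with Theorem 2.4, this determines the LP gap up to a constant factor.

**Corollary 3.6.1.** *The additive LP gap for the evacuation time is $\Theta(\sqrt n)$. The same holds for the mean arrival time with unit weights and sizes at least $\sigma C$, for every fixed $0<\sigma\le1/4$.*

## 4 Concluding Remarks

On a path with uniform capacity and one facility, the best polynomial-time exponent is $1/2$ unless P = NP. This holds both for the additive error in arrival times and for the approximation ratio of delays. The logarithmic accuracy of ordinary bin packing therefore does not survive ready times, although a small rate of additional bins makes the error independent of $n$.

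Two questions remain open. For the mean arrival time with arbitrary sizes and weights, our bounds on the LP gap are $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. The method of Section 3.3 does not close this gap, because the groups left for late stages may carry most of the weight. We also do not know whether the mean arrival time on a path with $k+1$ nodes admits additive error $k\cdot\operatorname{polylog}n$, as the evacuation time does.
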